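# Worst-case gaps of arrow-decomposed moment-SOS hierarchies with reduced monomial bases in structural optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest speedups that Handa, Tyburec, Fantuzzi, Magron and Kočvara (2025) report for the arrow decomposition (AD) of moment-SOS relaxations use the non-mixed term (NMT) basis. Convergence with this basis has been observed but not proved. We show that it can fail, and we determine the worst-case loss up to constant factors. We consider structures with $n$ elements, $s$ redundant forces, one design-independent load, and element stiffnesses consisting of a linear and a quadratic term. If $s=0$, the hierarchy converges. If $1\le s\le n/2$, the worst ratio of the minimum compliance to the limit of the element-wise decomposed hierarchy is $\Theta(n^{1/3}s^{2/3})$. Next, we allow $k$ distinct variables in each monomial. For fixed $k\ge1$ and $s$, the worst ratio is bounded independently of $n$ if and only if $k>s$. Finally, we show that keeping the $s$ redundant forces in the basis restores convergence, although the design variables are still never mixed. Corresponding results are given for weight minimization.

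## 1 Introduction

The moment-sum-of-squares (mSOS) hierarchy bounds a polynomial optimization problem from below by a sequence of semidefinite programs [7]. Under an Archimedean condition, the bounds converge to the optimum, also in the presence of polynomial matrix inequalities (PMIs) [8]. This has allowed certified global design of frame structures [5, 6]. The main obstacle is the size of the localizing matrix, which is the product of the size of the PMI and the size of the monomial basis.

Arrow decomposition reduces the first factor. It was introduced for linear matrix inequalities in [2] and extended to PMIs in [1]. It splits a structure into subdomains linked by interface forces. These forces can become variables of the polynomial problem (AD *prior* to mSOS), or they can be introduced only in the relaxation (AD *posterior* to mSOS). The second option is recommended in [1], because it keeps them out of the basis.

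The NMT basis [3] reduces the second factor by retaining only powers of single variables. Combined with posterior AD, it gives the largest speedups in [1]. However, the convergence theorems of [1] concern the full basis. The more recent work [4] also relies on the NMT basis, and notes that it converges in experiments while no general proof is available.

Bases with a bounded number of variables per monomial also appear under the name of cluster bases [10]. For a different sparse relaxation, non-convergence and a repair by lifting are shown in [11]. We know of no earlier counterexample or worst-case estimate for the NMT hierarchy in structural optimization.

**Contribution and organization.** We measure the accuracy of posterior AD with a reduced basis when the relaxation order is unlimited. It is governed by the number $s$ of independent interface forces that survive the elimination procedure of [1]. Throughout, the load is fixed and each element stiffness has only a linear and a quadratic term. Section 2 defines this model and the relaxations.

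Section 3 gives counterexamples made of Euler–Bernoulli beams, and Section 4 proves matching upper bounds for element-wise AD. For $1\le s\le n/2$, the worst-case ratio of the NMT hierarchy is $\Theta(n^{1/3}s^{2/3})$ in compliance minimization. In weight minimization with the tightest a priori weight bound, it is $\Theta(n)$ for the formulation of [3, 6]. The redundant weight constraint used in [4] reduces it to $\Theta(n^{1/3}s^{2/3})$.

Section 5 treats monomials in at most $k$ variables. The ratio is unbounded in $n$ for $k\le s$, and it is at most $8(s+1)$ for $k>s$. Section 6 shows that prior AD gives a convergent hierarchy whose basis, for fixed $s$ and fixed order, grows linearly in $n$. Thus, with reduced bases, the prior and posterior approaches differ by an unbounded factor already for one redundant force. Section 7 lists what remains open.

## 2 Notation and background

### 2.1 Structures and optimization problems

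The design variable $x_e\ge0$ is the weight of element $e$, and $w(x)=\sum_e x_e$.

**Assumption 1.** A *structure* consists of a load $f\in\mathbb R^d\setminus\{0\}$ and a stiffness matrix
$$K(x)=\sum_{e} K_e(x_e),\qquad K_e(t)=tK_e^{(1)}+t^2K_e^{(2)},$$
where $K_e^{(1)},K_e^{(2)}\succeq0$ and $K(\mathbf 1)\succ0$.

This is the model of [1, Section 5] without self-weight, cubic terms or design-independent stiffness. The compliance is $c(x)=\sup_u\,(2f^Tu-u^TK(x)u)$. We have $c(x)\le\gamma$ if and only if
$$G(x,\gamma)=\begin{pmatrix}K(x)&-f\\-f^T&\gamma\end{pmatrix}\succeq0 .$$
Let $\gamma^*=\min\{c(x):x\ge0,\ w(x)\le1\}$. For $t\ge1$ and $x\ge 0$,
$$c(x)/t^2\le c(tx)\le c(x)/t,\qquad\text{and hence}\qquad c(x)\le\gamma^*\ \Rightarrow\ w(x)\ge1. \tag{1}$$

We study three problems. Each also includes the constraints $x_e\ge0$ and $x_e(1-x_e)\ge0$ for all $e$.

- **(C)** Minimize $\gamma$ subject to $G(x,\gamma)\succeq0$, $1-w(x)\ge0$ and $\gamma(\bar\gamma-\gamma)\ge0$, where $\bar\gamma\ge\gamma^*$ is given.
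- **(W)** Minimize $w(x)$ subject to $G(x,\gamma^*)\succeq0$.
- **(W+)** Solve (W) with the redundant constraint $1-w(x)\ge0$ added.

In the two weight problems, $\gamma$ and $\bar\gamma$ stand for the constant $\gamma^*$, and the optimal value is $1$ by (1). This amounts to taking the optimal weight as the unit and using the tightest valid a priori weight bound. A looser bound only weakens the relaxations. Our results for (C) hold for every $\bar\gamma\ge\gamma^*$.

Diagonalizing $K_e^{(1)}$ and $K_e^{(2)}$ simultaneously gives
$$K_e(t)=\sum_{i\in I_e}\kappa_i(t)\,b_ib_i^T,\qquad \kappa_i(t)=\alpha_it+(1-\alpha_i)t^2,\quad \alpha_i\in[0,1].$$
Here the sets $I_e$ are disjoint, and the vectors $b_i$, $i\in I_e$, are linearly independent. Whenever $i$ and $e$ occur together, $e$ is the element with $i\in I_e$. The equilibrated forces form the affine space $\mathcal F=\{g:\sum_ig_ib_i=f\}$. The principle of complementary energy states that
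$$c(x)=\min_{g\in\mathcal F}\sum_i\frac{g_i^2}{\kappa_i(x_e)}, \tag{2}$$
with $0/0=0$ and $a/0=\infty$ for $a>0$.

We call $\dim\mathcal F=\sum_e\operatorname{rank}K_e(1)-d$ the number of *redundant forces*. It is the degree of static indeterminacy. With one subdomain per element, it is also the number of independent interface forces left by the elimination in [1, Section 3.1].

### 2.2 The hierarchy with a reduced basis

Let $\mathcal V_k$ be the span of the monomials containing at most $k$ distinct variables. Let $\mathcal V_{k,r}$ be its subspace of degree at most $r$. The NMT basis spans $\mathcal V_{1,r}$. For $k\ge1$, the relaxation of order $r$ minimizes $L[\text{objective}]$ over linear functionals $L$ with $L[1]=1$ and
$$
\begin{aligned}
&L[h^2]\ge0 &&(h\in\mathcal V_{k,r}), &&\text{(R1)}\\
&L[ph^2]\ge0 &&(h\in\mathcal V_{k,r-1},\ p\ge0\text{ a scalar constraint}), &&\text{(R2)}\\
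&L[u^TK(x)u-2vf^Tu+\gamma v^2]\ge0 &&(u\in\mathcal V_{k,r-1}^d,\ v\in\mathcal V_{k,r-1}), &&\text{(R3)}\\
&L[u^TK_e(x_e)u]\ge0 &&(u\in\mathcal V_{k,r-1}^d,\ \text{all }e). &&\text{(R4)}
\end{aligned}
$$

By [1, Theorem 3], an arrow matrix has a decomposition into positive semidefinite blocks exactly when it and all summands of its leading block are positive semidefinite. Therefore (R3) and (R4) describe posterior AD with one subdomain per element. For $k=1$, this is the method mSOS+NMT+AD of [1]. Coarser partitions, and the undecomposed hierarchy, are no tighter. Our counterexamples therefore apply to them as well.

For each problem, we define
$$R_k(n,s)=\sup\frac{\text{optimal value}}{\lim_{r\to\infty}(\text{value of the relaxation of order }r)}\ \ge1 .$$
The supremum runs over all structures with at most $n$ elements and at most $s$ redundant forces.

We use two classical positivity results.

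- **Markov–Lukács** [14]. A polynomial of degree at most $2\rho$ that is nonnegative on $[0,1]$ equals $\sigma_0+t(1-t)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares of degrees at most $2\rho$ and $2\rho-2$.
- **Putinar** [9]. If $\{\sum_jp_j\ge0\}$ is compact, then every polynomial positive on $\{p_j\ge0\ \forall j\}$ equals $\sigma_0+\sum_j\sigma_jp_j$ with sums of squares $\sigma_j$.

**Lemma 1.** *Let $L$ be feasible at order $r$.*

1. *For $u\in\mathcal V_{k,r-1}^d$, we have $L[f^Tu]^2\le L[\gamma]\,L[u^TK(x)u]$.*
2. *For $h\in\mathcal V_{k,r-1}$, we have $0\le L[\kappa_i(x_e)h^2]\le L[x_eh^2]$.*
3. *If $p\ge0$ on $[0,1]$, $h\in\mathcal V_{k-1}$ and $\deg p+2\deg h\le2r$, then $L[p(x_e)h^2]\ge0$.*

*Proof.* For the first claim, take constant $v$ in (R3) and compute the discriminant. For the second, use (R4) with $u=hu_0$, where $b_i^Tu_0=1$ and $b_j^Tu_0=0$ for the other $j\in I_e$. The upper estimate follows from (R2), because $t-\kappa_i(t)=(1-\alpha_i)t(1-t)$. The third claim follows from the Markov–Lukács theorem, since multiplying $h$ by a polynomial in $x_e$ gives an element of $\mathcal V_k$. ∎

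## 3 Lower bounds for frame structures

All our counterexamples are probability distributions on designs. The individual designs need not satisfy the PMI, but the reduced basis cannot detect the violation.

A finitely supported random design $\xi\ge0$ is a *$k$-witness with constant $\beta>0$* if
$$\mathbb E\,(f^Tu(\xi))^2\le\beta\ \mathbb E\,u(\xi)^TK(\xi)u(\xi) \tag{3}$$
for every polynomial vector $u(x)$ with entries in $\mathcal V_k$.

**Lemma 2.** *For such a witness, $L[p]=\mathbb E\,p(\xi,\beta)$ satisfies (R1), (R3) and (R4) at every order, with $\gamma=\beta$. It satisfies (R2) for each scalar constraint that holds almost surely.*

*Proof.* Only (R3) needs an argument. It follows from (3) and the inequality $2vf^Tu\le\beta v^2+(f^Tu)^2/\beta$. ∎

### 3.1 Star frames

A *star* is a plane frame whose straight arms are rigidly joined at a hub. The hub is pinned and carries a unit moment. At the outer end of each arm, the rotation is prevented and both translations are free. Each arm has $N$ equal Euler–Bernoulli elements of length $\ell$. An element of weight $t$ has axial stiffness proportional to $t$ and bending stiffness $EI/\ell=t^2$. A star with two collinear arms is a straight beam.

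A star with $k+1$ arms has $1+(k+1)(3N-1)$ degrees of freedom, and each element has rank three. It therefore has $k$ redundant forces.

Let $\varepsilon_e$ be the rotation at the inner end of element $e$ minus the rotation at its outer end. On each arm, the $\varepsilon_e$ sum to the rotation of the hub. The Cauchy–Schwarz inequality, applied to the curvature, gives
$$u^TK(x)u\ge\sum_ex_e^2\varepsilon_e^2. \tag{4}$$
For any nodal rotations, the translations can be chosen to give equality: impose constant curvature and zero axial strain on each element, working outwards from the hub. Thus, for computing $c(x)$, the arms act as parallel chains of rotational springs.

Consider $\nu$ disjoint stars that share the weight budget. If arm $A$ carries the moment $g_A$, Hölder's inequality yields
$$w(x)^2\sum_A\sum_{e\in A}\frac{g_A^2}{x_e^2}\ge\Big(N\sum_A|g_A|^{2/3}\Big)^3\ge(\nu N)^3,$$
because the moments in each star sum to one. Equality holds when the weight is spread uniformly over one arm per star. Hence
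$$\gamma^*=(\nu N)^3. \tag{5}$$

### 3.2 Weight minimization with box constraints

**Proposition 1.** *For (W) and $1\le k\le s$,*
$$\frac{\lfloor n/(k+1)\rfloor}{(2^{k+1}-1)^2}\le R_k(n,s)\le n .$$

*Proof.* Let $m=2^{k+1}-1$ and $N=\lfloor n/(k+1)\rfloor$. For the lower bound we may assume $N\ge m^2$. Take one star with $k+1$ arms, so that $\gamma^*=N^3$.

For a set $J$ of arms, let $\mathbf 1_J$ be the design equal to one on these arms and zero elsewhere. For $J\ne\emptyset$, let $\xi=\mathbf 1_J$ with probability $p_J=m/(|J|N^2)$. Let $\xi=0$ with the remaining probability $p_\emptyset$.

Given $u\in\mathcal V_k^d$, put $\delta_J=f^Tu(\mathbf 1_J)$. Every monomial of $u$ misses at least one arm, so $\sum_J(-1)^{|J|}\delta_J=0$. Thus $\delta_\emptyset^2\le m\sum_{J\ne\emptyset}\delta_J^2$, and
$$\mathbb E(f^Tu)^2\le\sum_{J\neq\emptyset}(mp_\emptyset+p_J)\delta_J^2\le m\sum_{J\ne\emptyset}\delta_J^2 .$$
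By (4), at the design $\mathbf 1_J$ each arm in $J$ has energy at least $\delta_J^2/N$. Therefore
$$\mathbb E\,u^TKu\ge mN^{-3}\sum_{J\neq\emptyset}\delta_J^2.$$
So $\xi$ is a $k$-witness with constant $\gamma^*$. Its expected weight is $m^2/N$, and Lemma 2 gives the lower bound.

For the upper bound, let $L$ be feasible and put $z_e=L[x_e]\in[0,1]$. Then $L[\kappa_i(x_e)]\le z_e\le\kappa_i(\sqrt{z_e})$. Lemma 1(1), applied to constant $u$, gives $c(\sqrt z)\le\gamma^*$. By (1), $1\le\sum_e\sqrt{z_e}\le\sqrt{nL[w]}$. ∎

**Example 1.** For the beam with $2N$ elements, every NMT relaxation of (W) returns at most $9/N$ times the optimal weight. The hierarchy thus fails to converge on a beam with 20 elements and one redundant force.

### 3.3 Problems with a weight constraint

The preceding witness uses rare designs of very large weight. The constraint $w\le1$ excludes them. We replace them by designs on two scales.

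**Proposition 2.** *For (C) and (W+), and $1\le s\le n/2$, we have $R_1(n,s)\ge n^{1/3}s^{2/3}/2500$.*

*Proof.* First let $n=2sM^3$ with $M$ an integer. Take $s$ disjoint beams, each with two arms of $N=M^3$ elements. By (5), $\gamma^*=n^3/8$. Divide each arm into $M$ blocks of $M^2$ elements.

For a block $B$ and an element $e$, define the *atoms* $a_B=M^{-2}\mathbf 1_B$ and $a_e=\mathbf 1_{\{e\}}$. Each has weight one. Consider five distributions, in each of which the indices are chosen uniformly:

1. $a_B$;
2. $a_e$;
3. $a_B+a_e$, with $e\notin B$ in the same beam as $B$;
4. $a_B+a_e$, with $e\notin B$;
5. $a_{e'}+a_e$, with $e\ne e'$.

Let $\xi$ follow their equal mixture. Fix $u\in\mathcal V_1^d$, and write $\delta(x)=f^Tu(x)$ and $\varepsilon_e(x)$ for its work and its strains. Let $\mathcal E_j$ be the mean of $\sum_ex_e^2\varepsilon_e(x)^2$ under distribution $j$, and let $\Sigma=\sum_j\mathcal E_j$.

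For $h\in\mathcal V_1$ and atoms $a,a'$ with disjoint supports,
$$\partial_ah:=h(a)-h(0)=h(a+a')-h(a'). \tag{6}$$

*The work at the zero design.* Summing over both arms of every beam gives
$$2\delta(0)=\sum_B\sum_{e\in B}\varepsilon_e(a_B)-\sum_B\sum_{e\in B}\partial_{a_B}\varepsilon_e .$$
Since $\mathcal E_1=(nM^2)^{-1}\sum_B\sum_{e\in B}\varepsilon_e(a_B)^2$, the first double sum is at most $nM\sqrt{\mathcal E_1}$ in absolute value.

The strains on the two arms of a beam have equal sums. Together with (6), this gives
$$\Big|\sum_{e\in B}\partial_{a_B}\varepsilon_e\Big|\le\sum_{e\in\mathrm{beam}(B)\setminus B}\big(|\varepsilon_e(a_B+a_e)|+|\varepsilon_e(a_e)|\big).$$
There are at most $2nM$ such pairs $(B,e)$, and each $e$ occurs in at most $2M$ of them. Consequently,
$$2|\delta(0)|\le nM\big(\sqrt{\mathcal E_1}+2\sqrt{\mathcal E_3}+2\sqrt{\mathcal E_2}\big)\le3nM\sqrt\Sigma. \tag{7}$$

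*The increments of the work.* For an atom $a$, choose one arm in each beam that avoids its support. Let $U$ be the union of these arms, so that $|U|=n/2$. Then $\partial_a\delta=\sum_{e\in U}\partial_a\varepsilon_e$, and (6) gives
$$(\partial_a\delta)^2\le n\sum_{e\in U}\big(\varepsilon_e(a+a_e)^2+\varepsilon_e(a_e)^2\big).$$
The mean of $(\partial_a\delta)^2$ over block atoms is thus at most $n^2(\mathcal E_4+\mathcal E_2)$. Over element atoms, it is at most $n^2(\mathcal E_5+\mathcal E_2)$.

In each of the five distributions, the design is a sum of at most two disjoint atoms, each uniform among the atoms of its kind. By (6), (7) and Minkowski's inequality,
$$\max\{\delta(0)^2,\ \mathbb E\,\delta(\xi)^2\}\le\big(\tfrac32M+2\big)^2n^2\Sigma\le\tfrac{245}{4}\,n^2M^2\ \mathbb E\sum_e\xi_e^2\varepsilon_e(\xi)^2. \tag{8}$$

*Conclusion.* By (4) and (8), $\xi/2$ is a $1$-witness with constant $\beta=245n^2M^2$, and $w(\xi/2)\le1$. Put $p=\beta/\gamma^*=980/(sM)$. We claim that the ratio is at least $1/p$, and we may assume $p<1$.

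For (C), the claim follows from Lemma 2. For (W+), use $\xi/2$ with probability $p$ and the zero design otherwise. By (8), this is a witness with constant $\beta/p=\gamma^*$, and its expected weight is at most $p$.

For general $n$, take $M=\lfloor(n/2s)^{1/3}\rfloor\ge\frac12(n/2s)^{1/3}$. Then $sM/980\ge n^{1/3}s^{2/3}/2500$. ∎

**Remark 1.** These witnesses are probability measures on the simplex $\{x\ge0,\ w(x)\le1\}$. Proposition 2 therefore remains true after adding any polynomial inequalities in $x$ that are valid on this simplex.

## 4 A matching upper bound

We now show that no structure is substantially worse than the beams above. The proof starts from the displacement of a reference design. It removes the strain from elements that are much heavier than in that design, and then restores compatibility by a projection. Each repetition of this operation costs one more variable per monomial, so we treat all $k$ at once.

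**Proposition 3.** *Consider a structure with at most $n$ elements and at most $s$ redundant forces, where $1\le s\le n$. Let $\tau=(n/s)^{3^{-k}}$. If $L$ is feasible for (C) or (W+) at an order $r>kn$, then*
$$\gamma^*\le144\,s\tau\,L[w]\,L[\gamma].$$
*In particular, $R_k(n,s)\le144\,s\,(n/s)^{3^{-k}}$ for both problems.*

*Proof.* Fix $\omega\in(0,1]$ with $\omega\ge L[w]$.

*Step 1: the reference design.* For $z>0$, let $W(z)$ have the rows $\sqrt{\kappa_i(z_e)}\,b_i^T$. It has full column rank, and $W^TW=K(z)$. Let $P(z)$ be the orthogonal projector onto $\ker W(z)^T$, and put $\pi_e(z)=\sum_{i\in I_e}P_{ii}(z)$. These functions are continuous and nonnegative, and their sum is at most $s$.

Brouwer's theorem on the set $\{z\ge\mathbf 1/n,\ w(z)\le3\}$ gives a solution of
$$z_e=\frac{L[x_e]}\omega+\frac1n+\frac{\pi_e(z)}s. \tag{9}$$
This choice is modelled on Lewis's change of density [12]. We fix this $z$, write $c=c(z)$, and put $a=WK(z)^{-1}f$. Then $|a|^2=c$, $Pa=0$ and $W^Ta=f$.

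*Step 2: four estimates.* For vectors $q=(q_i)$ with entries in $\mathcal V_{k,r-1}$, define
$$\|q\|^2=\sum_i\frac{L[x_eq_i^2]}{z_e},\qquad\|q\|_K^2=\sum_i\frac{L[\kappa_i(x_e)q_i^2]}{\kappa_i(z_e)}.$$
Both are seminorms by Lemma 1(2). The same lemma and $\kappa_i(z_e)\ge z_e/n$ give
$$\|q\|_K^2\le n\|q\|^2. \tag{10}$$

If $Pq=q$, then $P_{ii}|q|^2-q_i^2$ is a sum of squares of linear forms in $q$, by Lagrange's identity. Using (9), and (R2) for $x_e$ and for $1-w$, we get
$$\|q\|^2\le\sum_e\frac{\pi_e}{z_e}L[x_e|q|^2]\le sL[w|q|^2]\le sL[|q|^2]\qquad\text{if }Pq=q. \tag{11}$$

For $M\ge1$, let $m_e=\lfloor1/(Mz_e)\rfloor\le n$. Let $\Theta_M$ be the diagonal matrix with entries $(1-x_e)^{m_e}$. Suppose that $q$ has entries in $\mathcal V_{k-1,(k-1)n}$ and $p$ has entries in $\mathcal V_{k,r-1}$. We claim that
$$\|\Theta_Mq\|_K^2\le M\|q\|^2, \tag{12}$$
$$|L[p^T(I-\Theta_M)q]|\le\|p\|\,\|q\|/M. \tag{13}$$

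On $[0,1]$ we have $t(1-t)^{2m_e}\le1/(m_e+1)\le Mz_e$. Hence $\kappa_i(t)(1-t)^{2m_e}\le M\kappa_i(z_e)\,t/z_e$, and Lemma 1(3) gives (12).

For (13), write $1-(1-t)^{m_e}=t\phi_e(t)$, where $\phi_e$ is a polynomial with $0\le\phi_e\le m_e$ on $[0,1]$. The Cauchy–Schwarz inequality and Lemma 1(3) give
$$L[x_e\phi_ep_iq_i]^2\le L[x_ep_i^2]\,L[x_e\phi_e^2q_i^2]\le m_e^2\,L[x_ep_i^2]\,L[x_eq_i^2].$$
Take square roots, use $m_e\le1/(Mz_e)$, and sum over $i$ to obtain (13).

*Step 3: the test displacement.* For $0\le j<k$, put $M_j=4s\tau^{3^j}$ and $\Theta_j=\Theta_{M_j}$. Define
$$q^0=a,\qquad q^{j+1}=P(I-\Theta_j)q^j,\qquad y=\sum_{j<k}\Theta_jq^j+q^k .$$
The entries of $q^j$ lie in $\mathcal V_{j,jn}$. We have $P\Theta_jq^j=Pq^j-q^{j+1}$, together with $Pq^0=0$ and $Pq^j=q^j$ for $j\ge1$. The sum $Py$ therefore telescopes to zero. Thus $y=Wu$ for some $u\in\mathcal V_{k,r-1}^d$, and
$$f^Tu=a^Ty,\qquad L[u^TK(x)u]=\|y\|_K^2 .$$

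By (11) and (13),
$$\|q^{j+1}\|^2\le sL\big[(q^{j+1})^T(I-\Theta_j)q^j\big]\le\frac s{M_j}\|q^{j+1}\|\,\|q^j\|.$$
Since $\|a\|^2\le\omega c$ by (9), induction yields
$$\|q^j\|\le4^{-j}\,\tau^{-(3^j-1)/2}\sqrt{\omega c}.$$
Now (10), (12) and $n=s\tau^{3^k}$ bound the energy:
$$\|y\|_K\le\Big(2\sum_{j<k}4^{-j}+4^{-k}\Big)\sqrt{s\tau\omega c}\le\tfrac83\sqrt{s\tau\omega c}.$$

Because $a^Tq^j=0$ for $j\ge1$, we have $a^Ty=c-\sum_{j<k}a^T(I-\Theta_j)q^j$. By (13) and $M_j\ge4$,
$$L[f^Tu]\ge c-\omega c\sum_{j<k}4^{-j-1}\ge\tfrac23c .$$

Lemma 1(1) now gives $c\le16s\tau\omega L[\gamma]$. By (1), $\gamma^*\le c(z/3)\le9c$. Letting $\omega$ decrease to $L[w]$ proves the inequality. The bound on $R_k$ follows because $L[w]\le1$ in (C) and $L[\gamma]=\gamma^*$ in (W+). ∎

Propositions 1–3 determine the worst case of the NMT hierarchy.

**Theorem 1.** *Suppose that Assumption 1 holds and that $1\le s\le n/2$. For (C) and (W+),*
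$$\frac{n^{1/3}s^{2/3}}{2500}\le R_1(n,s)\le144\,n^{1/3}s^{2/3}.$$
*For (W), we have $\lfloor n/2\rfloor/9\le R_1(n,s)\le n$. The lower bounds hold already for disjoint unions of straight Euler–Bernoulli beams.*

## 5 How many variables have to be mixed

By Proposition 3, monomials in two variables reduce the dependence on $n$ in (C) from $n^{1/3}$ to at most $n^{1/9}$. The next result identifies the point at which this dependence disappears.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $k\ge1$ and $s\ge0$. For each of (C), (W) and (W+):*

1. *if $k>s$, then $R_k(n,s)\le8(s+1)$ for all $n$;*
2. *if $k\le s$, then $R_k(n,s)\to\infty$ as $n\to\infty$.*

*Proof.* The second statement is Proposition 1 for (W). For (C) and (W+), it is proved in Appendix A. We prove the first statement here.

Fix $\eta>0$, and let $L$ be feasible at order $r$. Put
$$M=2(s+1),\qquad z_e=L[x_e]+\eta,\qquad m_e=\lfloor1/(Mz_e)\rfloor .$$
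For a set $T$ of at most $s+1$ elements, let $h_T=\prod_{e\in T}(1-x_e)^{m_e}$. Each of the polynomials
$$h_T-1+\sum_{e'\in T}m_{e'}(x_{e'}+\eta),\qquad x_e+\eta-x_eh_T^2,\qquad\frac{x_e+\eta}{m_e+1}-x_e^2h_T^2\qquad(e\in T)$$
is positive on $[0,1]^T$ or identically zero. Each involves at most $k$ variables. Since $m_e\le1/(M\eta)$, they belong to a finite family that does not depend on $L$.

By Putinar's theorem in the variables indexed by $T$, every feasible $L$ is nonnegative on this family once $r$ is large enough. For such $r$,
$$L[h_T]\ge\tfrac12,\qquad L[\kappa_i(x_e)h_T^2]\le M\kappa_i(z_e)\quad(e\in T,\ i\in I_e). \tag{14}$$

Lemma 1(1) bounds the functional $u\mapsto L[f^Tu]$ by a positive semidefinite form on $\mathcal V_{k,r-1}^d$. Hence there is a $\psi$ in this space such that
$$L[f^Tu]=L[\psi^TK(x)u]\ \text{ for all }u,\qquad L[\psi^TK(x)\psi]\le L[\gamma].$$
Define
$$c_i=L[\kappa_i(x_e)(b_i^T\psi)^2],\qquad g_i^{(T)}=\frac{L[\kappa_i(x_e)(b_i^T\psi)h_T]}{L[h_T]} .$$
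Then $c_i\ge0$ and $\sum_ic_i\le L[\gamma]$. Testing with $u=h_Tu_0$ for all $u_0\in\mathbb R^d$ shows that $g^{(T)}\in\mathcal F$. By the Cauchy–Schwarz inequality and (14), for each $e\in T$ the point $g^{(T)}$ lies in the convex set
$$C_e=\{g\in\mathcal F:\ g_i^2\le4Mc_i\,\kappa_i(z_e)\ \text{ for all }i\in I_e\}.$$

Thus any $s+1$ or fewer of the sets $C_e$ have a common point. They lie in an affine space of dimension at most $s$, so by Helly's theorem [15, Theorem 21.6] all of them have a common point. Inserting it into (2) gives
$$c(z)\le8(s+1)L[\gamma].$$

For (C), we conclude from $\gamma^*\le(1+n\eta)^2c(z)$. For the weight problems, the design $8(s+1)z$ has compliance at most $\gamma^*$, so $1\le8(s+1)(L[w]+n\eta)$ by (1). Let $r\to\infty$ and then $\eta\to0$. ∎

**Remark 2.** The design in this proof is a multiple of the first-order moments, shifted by $\eta$. Apart from the shift, this is the rounding used in [5, 6].

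## 6 AD prior to the hierarchy restores convergence

Let the structure have exactly $s$ redundant forces. Parametrize $\mathcal F$ by an injective affine map $\lambda\mapsto g(\lambda)$, $\lambda\in\mathbb R^s$. By (2), each of the three problems keeps its optimal value if $G\succeq0$ is replaced by
$$\begin{pmatrix}\operatorname{diag}(\kappa_i(x_e))&-g(\lambda)\\-g(\lambda)^T&\gamma\end{pmatrix}\succeq0,\qquad\bar\gamma-|g(\lambda)|^2\ge0. \tag{15}$$
The second constraint is redundant because $\kappa_i\le1$ on $[0,1]$. It defines a compact set $\Lambda$.

We relax this problem as in (R1)–(R3), with $\mathcal V_k$ replaced by the span of the monomials $\lambda^\alpha x_e^j$ and $\lambda^\alpha\gamma^j$. The redundant forces are thus treated prior to mSOS, and no basis monomial contains two different design variables.

**Theorem 3.** *Under Assumption 1, this hierarchy converges to the optimal value of (C), (W) and (W+). In particular, $R_1(n,0)=1$.*

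*Proof.* Fix $\eta>0$. The function $\rho(t)=1/\kappa_i(t+\eta)$ satisfies $2\rho-\kappa_i\rho^2>1/\kappa_i(t+\eta)$ on $[0,1]$. Hence some polynomial $\rho_i$ satisfies the same inequality. Put
$$p_e(t,\lambda)=\sum_{i\in I_e}g_i(\lambda)^2\,(2\rho_i-\kappa_i\rho_i^2)(t)\ \ge\ \phi_e(t,\lambda):=\sum_{i\in I_e}\frac{g_i(\lambda)^2}{\kappa_i(t+\eta)} .$$
The function $\phi_e$ is convex in $t$, because each $\kappa_i$ is log-concave. Define
$$H(x,\lambda,\mu)=\begin{cases}\sum_ep_e(x_e,\lambda)+\mu\,(w(x)-1)&\text{for (C)},\\ w(x)+\mu\,\big(\sum_ep_e(x_e,\lambda)-\gamma^*\big)&\text{for (W) and (W+)}.\end{cases}$$

Let $h(\lambda)$ be a polynomial. Testing the matrix in (15) with the vector $\big((hg_i\rho_i)_i,\ h\big)$ gives $L[h^2(\gamma-\sum_ep_e)]\ge0$ at all large orders. For (C), we use this with $h=1$, together with (R2) for $1-w$. In all three problems, we obtain
$$L[\text{objective}]\ge L[H(x,\lambda,h(\lambda)^2)]. \tag{16}$$

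Let $\Psi(\lambda,\mu)=\min_{x\in[0,1]^n}H(x,\lambda,\mu)$. Replace $p_e$ by its convex minorant $\phi_e$, and apply the convex–concave minimax theorem on the compact box. By (1) and (2), for every $\lambda$,
$$\sup_{\mu\ge0}\Psi(\lambda,\mu)\ge\nu_\eta,\qquad\nu_\eta=\begin{cases}\gamma^*/(1+n\eta)^2&\text{for (C)},\\1-n\eta&\text{for (W) and (W+)}.\end{cases}$$

Fix $\nu<\nu_\eta$. The function $\Psi$ is continuous, and it is concave in $\mu$. A partition of unity on $\Lambda$ therefore gives a continuous $\mu(\lambda)\ge0$ with $\Psi(\lambda,\mu(\lambda))>\nu$. Approximating $\sqrt\mu$ uniformly, we find a polynomial $h$ with $\Psi(\lambda,h(\lambda)^2)>\nu$ on $\Lambda$.

Write $H(x,\lambda,h^2)=\sum_eH_e(x_e,\lambda)$. By uniform approximation again, there are polynomials $\psi_e(\lambda)<\min_{t\in[0,1]}H_e(t,\lambda)$ with $\sum_e\psi_e>\nu$ on $\Lambda$. Apply Putinar's theorem to $H_e-\psi_e$ in the variables $(x_e,\lambda)$, and to $\sum_e\psi_e-\nu$ in the variables $\lambda$. These certificates use only admissible monomials. With (16), they give $L[\text{objective}]\ge\nu$ at all large orders. Let $\nu\to\nu_\eta$ and $\eta\to0$.

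If $s=0$, there is no $\lambda$, and the matrix in (15) is congruent to $G$ through a constant matrix. The hierarchy then reduces to (R1)–(R3) with $k=1$. ∎

### 6.1 Computational considerations

At order $r$, the basis in Theorem 3 has at most $((n+1)r+1)\binom{s+r}{s}$ monomials. For $s=1$, this is at most $r+1$ times the size of the NMT basis. The leading block of (15) is diagonal, so posterior AD splits its localizing matrix without further interface forces. On the single beams of Section 3, this enlargement replaces a limiting ratio of order $n^{1/3}$ or $n$ by the ratio one. For large $s$, the basis is expensive.

## 7 Conclusion and perspectives

Under Assumption 1, posterior AD with the NMT basis converges for statically determinate structures, and one redundant force is enough to make its gap unbounded. Theorem 1 gives the worst-case size of this gap. Theorem 2 shows that $s+1$ variables per monomial are necessary and sufficient for a guarantee independent of $n$. Theorem 3 shows that the prior approach recovers the exact optimum.

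These are worst-case results, and they do not contradict the experiments in [1, 3, 4]. A small computed optimality gap remains a valid certificate. We have not optimized the constants, and Proposition 2 proves non-convergence only for large instances.

Three questions remain open:

- Is the exponent $3^{-k}$ in Proposition 3 sharp for $2\le k\le s$?
- Can the examples of Appendix A, which satisfy Assumption 1 but are not claimed to be plane frames, be replaced by plane frames when $k\ge2$?
- Does the posterior hierarchy converge to the exact optimum when $k>s\ge1$?

## Appendix A: Technical lemma for Theorem 2

Fix $s\ge1$. A *spring system* is a pair $(g,S)$, where $S\in\mathbb R^{n\times s}$ has rank $s$ and $g\in\mathbb R^n$ is not in its range. Its displacements are identified with the strain vectors $\varepsilon\in\ker S^T$. The work is $g^T\varepsilon$ and the energy is $\sum_ex_e^2\varepsilon_e^2$.

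After choosing a basis of $\ker S^T$, this is a structure with at most $s$ redundant forces. By (2) and Hölder's inequality,
$$\gamma^*=\min_\lambda\Big(\sum_e|(g+S\lambda)_e|^{2/3}\Big)^3. \tag{17}$$

We call a witness $\xi$ *anchored with weight bound $\omega$* if:

- $w(\xi)\le\omega$ almost surely;
- all coordinates of $\xi$ lie in a finite set $X\subset(0,\omega]$;
- the design $(\min X)\mathbf 1$ has positive probability.

If its constant is $\beta$, its *quality* is $Q=\gamma^*/(\beta\omega^2)$. We allow $k=0$, where $\mathcal V_0$ consists of the constants.

**Lemma 3.** *Let $1\le k\le s$. If a spring system has an anchored $(k-1)$-witness of quality $Q$, then some spring system with the same $s$ has an anchored $k$-witness of quality at least $Q/(4(k+3)^2)$.*

*Proof.* *Step 1: general position.* The value (17) is continuous in $S$ at matrices of full column rank. So is the best constant in (3) for the fixed distribution $\xi$. Indeed, that constant is a maximal Rayleigh quotient over a finite-dimensional space of functions on the support of $\xi$. This space varies continuously with $S$, and the denominator is positive definite because $\xi>0$.

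We may therefore perturb $S$ so that any $s$ rows are linearly independent, losing at most a factor two in quality. Let $\beta$ be the resulting constant.

*Step 2: enlarging the support.* Let $\zeta$ be independent of $\xi$, and uniform on the points of $X^n$ with at most $k$ coordinates above $\min X$. Replace $\xi$ by the coordinatewise maximum $\max(\xi,\zeta)$.

For fixed $\zeta$, this map acts separately on each coordinate. By interpolation on $X$, composition with it preserves $\mathcal V_{k-1}$. It also does not decrease any stiffness. Hence (3) still holds for $\mathcal V_{k-1}$ with constant $\beta$. Now $w(\xi)\le(k+1)\omega$, and every point of $X^n$ with at most $k$ non-minimal coordinates has positive probability.

*Step 3: subdivision.* Replace each element $e$ by $N$ copies $(e,l)$ with the same entry of $g$ and the same row of $S$. This multiplies (17) by $N^3$.

Let $t=\max X$. The design $Y_0(x)$ gives the weight $x_e/N$ to every copy of each element $e$. The design $Y_{el}(x)$ differs from it only on the copies of $e$: the copy $(e,l)$ gets $t$ and the others get $t/N$. Choose $\iota$ uniformly among these $nN+1$ indices, independently of $\xi$, and put $\xi'=Y_\iota(\xi)$. This distribution satisfies the three anchoring conditions with weight bound $(k+3)\omega$.

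Let $\varepsilon$ be an admissible strain field of the new system with entries in $\mathcal V_k$, and let $\mathcal E$ be its mean energy under $\xi'$. Define
$$\bar\varepsilon^{\,\iota}_e(x)=\sum_l\varepsilon_{el}(Y_\iota(x)).$$
This field has entries in $\mathcal V_k$ and values in $\ker S^T$. Below, the constants in $O(\cdot)$ do not depend on $N$, $\iota$ or $\varepsilon$.

We use the anchored decomposition of a multivariate function [13]. Let $x^J$ agree with $x$ on $J$ and equal $\min X$ elsewhere. For $|T|=k$, put
$$\Delta_Th(x)=\sum_{J\subseteq T}(-1)^{k-|J|}h(x^J).$$
If $h\in\mathcal V_k$, then $h-\sum_{|T|=k}\Delta_Th\in\mathcal V_{k-1}$, as one sees by expanding in powers of $x_e-\min X$. We claim that
$$\Delta_T\bar\varepsilon^{\,\iota}=O(N\sqrt{\mathcal E})\quad\text{on }X^n. \tag{18}$$

Consider a monomial in at most $k$ of the new variables. After substitution of $Y_\iota$, it survives $\Delta_T$ only if it contains a copy of every element of $T$. It then contains no other variable. Thus, for $h\in\mathcal V_k$,
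$$\Delta_T(h\circ Y_{el})=\begin{cases}\Delta_T(h\circ Y_0)&\text{if }e\notin T,\\0&\text{if }e\in T.\end{cases}$$
So it suffices to prove (18) for $\iota=0$.

For $e\notin T$, the same identity gives $\Delta_T\bar\varepsilon^{\,0}_e=\sum_l\Delta_T(\varepsilon_{el}\circ Y_{el})$. By Step 2, each event $\{\xi=x^J,\ \iota=(e,l)\}$ has probability at least a constant times $1/N$. On this event, the copy $(e,l)$ has weight $t$. Therefore
$$\sum_l\varepsilon_{el}(Y_{el}(x^J))^2=O(N\mathcal E).$$
The Cauchy–Schwarz inequality gives (18) for the entries outside $T$. The entries in $T$ are fixed linear functions of these, because $\Delta_T\bar\varepsilon^{\,0}\in\ker S^T$ and the $k\le s$ rows of $S$ indexed by $T$ are independent. This proves (18).

Apply (3) for the old system to $\bar\varepsilon^{\,\iota}-\sum_T\Delta_T\bar\varepsilon^{\,\iota}$. By (18) and the triangle inequality, for each $\iota$,
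$$\big(\mathbb E_\xi(g^T\bar\varepsilon^{\,\iota})^2\big)^{1/2}\le\Big(\beta\,\mathbb E_\xi\sum_e\xi_e^2(\bar\varepsilon_e^{\,\iota})^2\Big)^{1/2}+O(N\sqrt{\mathcal E}).$$
Since $\xi'_{el}\ge\xi_e/N$, we have $\xi_e^2(\bar\varepsilon^{\,\iota}_e)^2\le N^3\sum_l(\xi'_{el})^2\varepsilon_{el}(\xi')^2$. Taking the root mean square over $\iota$, we find that the work of $\varepsilon$ has $L^2$ norm at most
$$\big(\sqrt\beta\,N^{3/2}+O(N)\big)\sqrt{\mathcal E}.$$
For large $N$, the design $\xi'$ is therefore a $k$-witness with constant $2\beta N^3$. This gives the stated quality. ∎

*Proof of Theorem 2(2) for (C) and (W+).* Let $n>s$. Take the last $s$ unit vectors as the columns of $S$, and let $g$ be the indicator of the first $n-s$ coordinates. Then $\gamma^*=(n-s)^3$.

Start from the design $\mathbf 1/n$ and, with probability $1/2$, add one to a uniformly random coordinate. Then $\mathbb E\,\xi_e^2\ge1/(2n)$. So this is an anchored $0$-witness with $\beta=2n^2$ and $\omega=2$, and its quality tends to infinity with $n$. Applying Lemma 3 $k$ times gives anchored $k$-witnesses of arbitrarily large quality $Q\ge1$.

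The energy of a spring system is homogeneous of degree two in the design. Hence $\xi/\omega$ is a witness on the simplex with constant $\gamma^*/Q$. Likewise, $\xi/(\omega\sqrt Q)$ has constant $\gamma^*$ and weight at most $Q^{-1/2}$. By Lemma 2, the ratios for (C) and (W+) are at least $Q$ and $\sqrt Q$, respectively. Since $R_k(n,s)$ is nondecreasing in $n$, the claim follows. ∎
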